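# Which Prior Do Context Points Impose? Sharp Thresholds for Function-Space Priors in Bayesian Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space methods such as FSP-Laplace give a neural network a Gaussian process (GP) prior by penalizing its norm in a reproducing kernel Hilbert space (RKHS). This norm is intractable, so it is replaced by the norm of an interpolant at $m$ context points, redrawn at every step. We determine which prior this imposes. With the exact norm, the posterior of a wide network converges to the intended GP posterior. With i.i.d. context points, the prior collapses in every input dimension $d\ge2$, for every $m$ and for all Matérn and RBF kernels: minimizing the objective produces spikes at the data and the prior mean elsewhere. We then consider arbitrary distributions of context sets. For a kernel of smoothness $\nu$, some distribution of $m$-point sets imposes a GP prior of bounded variance if and only if $\min(\nu,m-1)>d/2$. For any kernel with eigenvalues $\lambda_j$, the least possible excess prior variance is $m^{-1}(\sum_{j>m}\sqrt{\lambda_j})^2$, up to universal constant factors in the value and in $m$. Finally, for Matérn regression we find the best risk attainable with $m$ context points, even when they are chosen using the training inputs.

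## 1 Introduction

A Bayesian neural network needs a prior, and beliefs about smoothness or length scale are much easier to state for functions than for weights. Several methods therefore regularize the network output directly [4, 17, 18, 20]. In FSP-Laplace, Cinquin et al. [4] use the theory of weak modes to derive a training objective, the negative log-likelihood plus half the squared RKHS norm of the network. They center a Laplace approximation at its minimizer.

**The need for a theory of context points.** None of these methods evaluates its regularizer on the whole input space. Each uses a finite set of *context points*. FSP-Laplace draws a small i.i.d. set at every step and relies on repetition to cover the domain. It is known that this underestimates the regularizer [4, 20], and overfitting has been observed [3]. To our knowledge, it was not known which prior the averaged regularizer represents, whether it represents one at all, or how context points should be drawn.

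This paper answers these questions. Its contributions are the following.

1. We identify the infinite-width posterior under the exact regularizer and under context points (Theorem 1).
2. We determine when i.i.d. context points impose a GP prior (Theorem 2), and when any distribution of $m$-point sets can (Theorem 3).
3. For every kernel, we determine how close the imposed prior can be to the intended one (Theorem 4). For Matérn kernels we give an explicit optimal sampler (Theorem 5).
4. We find the optimal trade-off between regression risk, sample size and the number of context points (Theorem 6).

## 2 Preliminaries: the context-point objective

Let $X=(x_1,\dots,x_n)$ be distinct inputs in $\mathbb X=[0,1]^d$. The negative log-likelihood is $\Phi(f(X))$, where $\Phi:\mathbb R^n\to\mathbb R$ is continuous and bounded below. The *Gaussian likelihood* has $\Phi(u)=|y-u|^2/(2\sigma^2)$.

The intended prior is $\mathcal{GP}(0,k)$, with RKHS $\mathbb H$, and we write $k_x=k(\cdot,x)$. Except in Theorem 4, $k$ is a stationary kernel of smoothness $\nu\in(0,\infty]$ in the sense of Assumption A.1. This covers the Matérn-$\nu$ kernels and, with $\nu=\infty$, the RBF and rational quadratic kernels.

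For a finite set $C$ with Gram matrix $K_C$, the regularizer of [4] is

$$Q_C(f)=f(C)^\top K_C^{-1}f(C)=\min_{g|_C=f|_C}\|g\|_{\mathbb H}^2=\max_{\alpha\ne0}\frac{(\alpha^\top f(C))^2}{\alpha^\top K_C\,\alpha},\tag{2.1}$$

with $Q_\emptyset=0$. The last denominator is the prior variance of the functional $\alpha^\top f(C)$. For $f\in\mathbb H$ we have $Q_C(f)=\|\Pi_Cf\|_{\mathbb H}^2$, where $\Pi_C$ projects orthogonally onto $\operatorname{span}\{k_c:c\in C\}$.

A *design* is the law of a random finite set $C\subset\mathbb X$. Redrawing $C$ at every step is stochastic optimization of

$$R(f)=\Phi(f(X))+\tfrac12Q(f),\qquad Q(f)=\mathbb E\,Q_C(f).\tag{2.2}$$

Let $\bar\rho$ be the law of a uniformly chosen point of $C$, with empty sets contributing no mass. By (2.1),

$$\|f\|_{L^2(\bar\rho)}^2\le k(0,0)\,Q(f).\tag{2.3}$$

Our networks are

$$f_w(x)=\sum_{j=1}^Na_j\tanh(u_j\cdot x+b_j),\qquad w\in\mathbb W_N=[-B,B]^{N(d+2)},$$

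for any fixed $B>0$. Their posterior is $P_N(dw)\propto e^{-R(f_w)}\,dw$ on $\mathbb W_N$.

## 3 The prior imposed by context points

Section 3.1 identifies the prior that belongs to a design. Section 3.2 determines when that prior exists, and Section 3.3 optimizes it. All proofs are in Appendix A.2.

### 3.1 Effective priors in wide networks

**Definition 1.** The *effective variance* of a design is
$$v(x)=\sup\{f(x)^2:f\in\mathbb H,\ Q(f)\le1\}.$$
The design is *stable* if $v$ is bounded. It *collapses at $X$* if, for every $u\in\mathbb R^n$, there are $f_j\in\mathbb H$ with $f_j(X)\to u$ and $Q(f_j)\to0$.

For a stable design, a $Q$-Cauchy sequence $f_j$ has a uniform limit $f$, and $Q(f_j-f)\to0$ by Fatou's lemma. The completion of $\mathbb H$ under $Q^{1/2}$ is therefore an RKHS $\mathbb H_Q$. Its kernel $k_Q$ satisfies $k_Q(x,x)=v(x)$. Since $Q\le\|\cdot\|_{\mathbb H}^2$, the kernel $k_Q-k$ is positive semidefinite.

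**Theorem 1 (Infinite-width posterior).** *Let $N\to\infty$.*

*(a) If $\nu<\infty$ and $Q$ is replaced by the exact regularizer $\|\cdot\|^2_{\mathbb H}$, the law of $f_w$ under $P_N$ converges weakly in $C(\mathbb X)$ to the posterior under $\mathcal{GP}(0,k)$.*

*(b) For a stable design, its finite-dimensional marginals converge to those of the posterior under $\mathcal{GP}(0,k_Q)$.*

*(c) Suppose the design collapses at $X$. Then the infimum of $R$ over networks of all widths is $\inf\Phi$, and every minimizing sequence tends to $0$ in $L^2(\bar\rho)$. For the Gaussian likelihood and any $g_1,\dots,g_l\in L^2(\bar\rho)$, the law of $(\int f_wg_i\,d\bar\rho)_{i\le l}$ under $P_N$ converges to the same centered Gaussian as it does without data.*

Part (a) justifies the ideal objective of [4]: the architecture and the weight bound leave no trace in the limit. In case (c), the network fits the training labels as well as the likelihood allows and learns nothing about the function where it is regularized. A linearized Laplace approximation has the trained network as its mean, so it inherits this failure.

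### 3.2 Sharp thresholds for collapse

**Independent context points.** We first treat the design in Algorithm 1 of [4].

**Theorem 2.** *Let $C$ consist of $m$ i.i.d. points with a bounded density.*

*(a) If $d\ge2$, the design collapses at every $X$, for every $m$ and $\nu$. With unrestricted weights, $2n$ hidden units suffice for the infimum of $R$ to equal $\inf\Phi$.*

*(b) If $d=1$ and either $\nu\le3/2$ or $m\le2$, the design collapses at every $X$.*

*(c) If $d=1$, $\nu>3/2$, $m\ge3$, and the density is bounded away from zero, the design is stable.*

In one dimension, the design thus fails for Matérn-3/2 and works for Matérn-5/2. For $d\ge3$ and uniform points, the proof shows that $Q(f)\asymp\|f\|_{L^2}^2$, with constants depending on $m$ and $k$. The regularizer is then equivalent to that of white noise, whichever kernel was specified. The finite-width statement extends to deeper networks, because $\delta^{-1}\tanh(\delta f)\to f$ with all derivatives as $\delta\to0$.

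**Arbitrary designs.** Dependence between the context points can prevent collapse, within exact limits.

**Theorem 3.** *A stable design with $|C|\le m$ exists if and only if*
$$\min(\nu,\,m-1)>d/2.$$
*If this condition fails, every design with $|C|\le m$ collapses at Lebesgue-almost every $X\in\mathbb X^n$, for every $n$. If it holds, $\lfloor d/2\rfloor+2$ equally spaced points on a random segment give a stable design.*

For example, no design of bounded size is stable for Matérn-1/2 in any dimension, or for Matérn-5/2 in dimension $d\ge5$.

**Other estimators.** Collapse is unaffected by rescaling $Q$. It also persists when jitter is added to $K_C$, since this lowers $Q$. Two further remedies fail as well. For the first, note that the $\mathbb H$-gradient of any differentiable function of $f(C)$ lies in $\operatorname{span}\{k_c:c\in C\}$, while the gradient of $\frac12\|\cdot\|_{\mathbb H}^2$ at $g$ is $g$.

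**Proposition 1.** *Suppose the design collapses at $X$.*

*(a) Let $0\ne g\in\operatorname{span}\{k_{x_i}\}$, for example a nonzero GP posterior mean. Every random $G\in\operatorname{span}\{k_c:c\in C\}$ with $\mathbb EG=g$ has $\mathbb E\|G\|_{\mathbb H}^2=\infty$.*

*(b) For the Gaussian likelihood and $\mathsf p=\mathcal{GP}(0,k)$, the variational objective $\mathbb E_{\mathsf q}\Phi(f(X))+\mathbb E_C\,\mathrm{KL}(\mathsf q_C\|\mathsf p_C)$ has infimum $0$ over Gaussian processes $\mathsf q$.*

So unbiased RKHS gradient estimators have infinite variance. Likewise, minimizing the function-space variational objective of [3, 20] with such a design returns the prior at the context points.

### 3.3 Algorithmic considerations

**The best design for a general kernel.** Here $k$ may be any continuous positive semidefinite kernel on a compact metric space, with $Q(f)=\mathbb E\|\Pi_Cf\|^2_{\mathbb H}$. Let $\rho$ be a distribution of test inputs, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $k$ on $L^2(\rho)$. Define the least excess prior variance and a spectral tail by

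$$\mathcal E(m)=\inf_{\mathbb E|C|\le m}\int\big(v(x)-k(x,x)\big)\,\rho(dx),\qquad\Lambda(m)=\frac1m\Big(\sum_{j>m}\sqrt{\lambda_j}\Big)^2.$$

**Theorem 4.** *For every such $k$ and $\rho$, and every integer $m\ge1$,*
$$\mathcal E(m)\ge\Lambda(2m)\qquad\text{and}\qquad\mathcal E(8m)\le100\,\Lambda(m).$$
*In particular, a finite expected number of context points can give finite excess variance if and only if $\sum_j\sqrt{\lambda_j}<\infty$.*

**An explicit design for Matérn kernels.** The design behind Theorem 4 occasionally uses large sets. For $d/2<\nu<\infty$, the optimal order is attained with bounded size.

> **Algorithm 1: Context points from a grid and random stencils**
>
> Input: integers $L\ge1$ and $r\ge\nu+d/2$, and a number $t\in(d/2,\nu)$.
> 1. Let $G$ be the grid of spacing $1/(rL)$ in $\mathbb X$.
> 2. Draw $(x,h)$ with density proportional to $|h|^{2(\nu-t)-d}$ on $\{(x,h):x,\,x+rh\in\mathbb X\}$.
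> 3. Return $C=G\cup\{(z+x+ih)/L:\ z\in\{0,\dots,L-1\}^d,\ 0\le i\le r\}$.

**Theorem 5.** *Let $d/2<\nu<\infty$. Algorithm 1 uses at most $m=2(r+1)^dL^d$ points and satisfies*
$$\sup_x\big(k_Q(x,x)-k(x,x)\big)\lesssim m^{-2\nu/d}.$$
*For uniform $\rho$ we have $\mathcal E(m)\gtrsim m^{-2\nu/d}$, so this order is optimal.*

## 4 How many context points does learning require?

One can avoid collapse at $X$ by drawing context points from $X$ itself. If $C\supseteq X$ always, the fitted values are those of the GP, but each step costs as much as exact GP inference. We now determine what smaller sets can achieve.

Let $\nu<\infty$ and $\beta=2\nu/d$, and let the inputs be quasi-uniform (Assumption A.2). Suppose $f_0\sim\mathcal{GP}(0,k)$ and $y=f_0(X)+\sigma\varepsilon$ with independent standard Gaussian noise, and use the Gaussian likelihood. Along any minimizing sequence of $R$, the fitted values $f_j(X)$ converge to a vector $\hat u$. Let $\mathrm{Risk}(n,m)$ be the infimum of $\frac1n\mathbb E|\hat u-f_0(X)|^2$ over designs with $\mathbb E|C|\le m$. The design may depend on $X$ but not on $y$.

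**Theorem 6.** *If $\nu\ne d/4$, then for all large $n$ and all $1\le m\le n$,*
$$\mathrm{Risk}(n,m)\asymp n^{-\beta/(1+\beta)}+\min\Big\{1,\ \Big(\frac{n^{1-\beta}}m\Big)^{\min(2,\,1/\beta)}\Big\}.$$
*For $\nu=d/4$, the lower bound holds as stated and the upper bound holds with an extra factor $\log^4n$.*

The first term is the risk of the exact GP. To match it, the necessary and sufficient order of $m$ is

$$n^{1/(1+\beta)}\ \text{ if }\nu>d/4,\qquad\qquad n^{3/2-\beta-1/(2+2\beta)}\ \text{ if }\nu<d/4.$$

The first order is the number of inducing variables that suffices for a sparse GP [14], and the second is strictly larger. Resampling therefore gives no saving in order over such fixed summaries. When $\nu\le d/2$, even consistency requires $m\gg n^{1-2\nu/d}$.

## 5 Related work

**Function-space priors.** Sun et al. [20] proved consistency of a sampled variational objective when every measurement set contains all training inputs. Burt et al. [3] analyzed a fixed measurement set in Bayesian linear regression and observed overfitting with random sets. Theirs is the closest study of our question. Da Costa et al. [5] examine the meaning of the modes in [4], with the exact norm. Wenzel et al. [21] estimate the RKHS norm of a fixed function from samples. In our problem, the function is optimized against the estimator.

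**Wide networks.** The classical GP limits of network priors [13] and posteriors [9] have a kernel determined by the architecture. Matsubara et al. [10] construct special weight priors that approximate a prescribed GP. In Theorem 1 the weights have a flat reference measure, and the regularizer alone determines the limit.

**Degenerate regularizers.** Nadler et al. [12] found a similar degeneration to spikes for Laplacian regularization in semi-supervised learning. Steinwart [19] showed that $\sum_j\sqrt{\lambda_j}<\infty$ is necessary for GP paths to lie in an RKHS of bounded functions, and that the Matérn threshold for this is $\nu>d/2$. A stable design produces such an RKHS, so the necessity of $\nu>d/2$ for stability also follows from his work.

**Randomized approximation.** The lower bound in Theorem 4 is an operator analogue of the bound for unbiased low-rank matrix approximation [1, 2], where singular vectors may be sampled. We show that point evaluations attain it up to constants. The proof combines volume sampling [6, 8] with the randomized multilevel idea of Rhee and Glynn [16].

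## 6 Conclusion

The RKHS objective of FSP-Laplace does transfer a GP prior to a wide network, but its context-point approximation can remove that prior entirely. We have determined when this happens, how well the best design can do, and how many context points regression requires.

These results concern minimizers and posteriors of the objective. Early stopping and limited capacity may keep an optimizer from finding the spikes, so the results do not contradict reported experiments. Theorem 1 treats one hidden layer, and we do not analyze the covariance step of [4]. We have not tested Algorithm 1 numerically. Its size grows exponentially with $d$, and its clustered points make $K_C$ ill-conditioned.

# Appendix

## A Theory

### A.1 Assumptions and their applicability

Write $\langle\xi\rangle=1+|\xi|$ and $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$.

**Assumption A.1.** We have $k(x,x')=\int e^{i\xi\cdot(x-x')}S(\xi)\,d\xi$, where $S$ is even, integrable, and bounded away from zero on compact sets. One of the following holds.

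- $S(\xi)\asymp\langle\xi\rangle^{-2\nu-d}$ for some $\nu\in(0,\infty)$.
- All moments of $S$ are finite. We then put $\nu=\infty$ and consider only designs with $|C|\le m$ for some $m$.

Such a kernel is strictly positive definite, and $\int|\xi|^{2t}S<\infty$ for $0\le t<\nu$. Its squared RKHS norm on $\mathbb R^d$ is $\int|\hat f|^2/S$. The space $\mathbb H$ consists of the restrictions to $\mathbb X$, with the quotient norm. For finite $\nu$ it is the Sobolev space $H^{\nu+d/2}(\mathbb X)$, with an equivalent norm. We extend $Q_C$ to finite $C\subset\mathbb R^d$, and to complex functions by adding the contributions of the real and imaginary parts.

**Assumption A.2 (used only for Theorem 6).** For a fixed $c_0$, every point of $\mathbb X$ is within $c_0n^{-1/d}$ of an input, and distinct inputs are at least $c_0^{-1}n^{-1/d}$ apart.

Implicit constants may depend on $d$, $k$, $\sigma$, $c_0$ and the auxiliary exponents. They may depend on $m$ and the context density only in Lemmas A.1 and A.2 and Theorems 2 and 3.

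### A.2 Proofs

**Lemma A.1.** *Let $C=\{c_1,\dots,c_m\}\subset[-1,1]^d$. Then*

$$Q_C(f)\lesssim\max_{|\alpha|\le m-1}\ \sup_{\operatorname{conv}C}|\partial^\alpha f|^2,\tag{A.1}$$

$$Q_C(f)\lesssim\sum_i|f(c_i)|^2\prod_{j\ne i}|c_i-c_j|^{-2}.\tag{A.2}$$

*Proof.* Fix a real $\chi$ with $\hat\chi\in C_c^\infty$ and $\chi\ge1$ on $[-1,1]^d$. For any polynomial $p$, the transform of $p\chi$ lies in $C_c^\infty$, so $p\chi$ lies in the RKHS. For $\deg p<m$, its norm is at most a constant times the largest coefficient of $p$. By (2.1), it suffices to interpolate $g=f/\chi$ on $C$ by such a polynomial.

For (A.1), use the Kergin interpolant [11],
$$p(x)=\sum_{j=0}^{m-1}\int_{\Sigma_j}D^jg\Big(\sum_{i=1}^{j+1}t_ic_i\Big)[x-c_1,\dots,x-c_j]\,dt,$$
where $\Sigma_j$ is the standard simplex with volume $1/j!$. It agrees with $g$ on $C$. For (A.2), use
$$p(x)=\sum_ig(c_i)\prod_{j\ne i}\frac{(x-c_j)\cdot(c_i-c_j)}{|c_i-c_j|^2}.\qquad\square$$

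**Lemma A.2.** *Let $\mathbb B=\mathbb H$ if $\nu<\infty$, and $\mathbb B=C^{m-1}(\mathbb X)$ if $\nu=\infty$. Then $Q$ and point evaluations are continuous on $\mathbb B$, and $(u,b)\mapsto\tanh(u\cdot x+b)$ is continuous into $\mathbb B$. The space $\mathbb H$, the space $C^\infty(\mathbb X)$, and the set of networks of all widths are dense subspaces of $\mathbb B$. Hence any of them may be used in Definition 1.*

*Proof.* Continuity of $Q$ follows from $Q\le\|\cdot\|^2_{\mathbb H}$ or from (A.1). For large $r$, the space $C^r(\mathbb X)$ embeds continuously and densely in $\mathbb B$.

Units can be repeated, so the networks form a linear space. Its $C^r$-closure contains the $u$-derivatives of a unit at $u=0$, namely $x^\alpha\tanh^{(|\alpha|)}(b)$ for $|b|\le B$. It therefore contains all polynomials, which are dense in $C^r(\mathbb X)$.

For $\nu=\infty$, the space $\mathbb H$ consists of smooth functions and contains every $p\chi$. These functions are dense in $C^{m-1}(\mathbb X)$. $\square$

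**Lemma A.3.** *Let $\pi$ be a probability measure on a separable Hilbert space $\mathcal H$ whose support is compact and has dense span. Let $g_j\sim\pi$ and $a_j\sim\mathrm{Unif}[-B,B]$ be independent, and put $F_N=\sum_{j\le N}a_jg_j$. For every $h\in\mathcal H$, the ratio*
$$\mathbb Ee^{-\|F_N-h\|^2/2}\,\big/\,\mathbb Ee^{-\|F_N\|^2/2}$$
*is at most $1$ and tends to $1$.*

*Proof.* For fixed $g=(g_1,\dots,g_N)$, put
$$\Psi_g(h)=\mathbb E_ae^{-\|F_N-h\|^2/2},\qquad D_g(h)=\log\Psi_g(0)-\log\Psi_g(h).$$
Marginals of log-concave functions are log-concave [15], so $D_g$ is convex. It is even and vanishes at $0$, so it is nonnegative. By symmetry,
$$\Psi_g(h)=e^{-\|h\|^2/2}\,\mathbb E_a\big[e^{-\|F_N\|^2/2}\cosh\langle F_N,h\rangle\big],$$
and hence $D_g(h)\le\|h\|^2/2$. Convexity now gives
$$D_g(h)\le\tfrac12D_g(2h')+\|h-h'\|^2\qquad\text{for all }h,h'.\tag{A.3}$$

*Step 1: deterministic units.* Take any sequence of configurations $g$ in the support, with $N\to\infty$, whose empirical measures converge weakly to $\pi$. Let $\varphi$ be continuous with $|\varphi|\le1$. Then
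$$h_N=\frac1N\sum_j\varphi(g_j)g_j\ \longrightarrow\ h_\varphi=\int\varphi(g)\,g\,\pi(dg).$$

For $0\le\epsilon\le B/3$, let $P'$ have density $\prod_j(1+3\epsilon\varphi(g_j)a_j/B^2)$ with respect to the uniform law $P$ of $a$. Under $P'$, the $a_j$ are independent with means $\epsilon\varphi(g_j)$. Also $\mathbb E_P(dP'/dP)^2\le e^{3\epsilon^2N/B^2}$.

Under $P'$, the vector $N^{-1/2}(F_N-\epsilon Nh_N)$ converges in law to a centered Gaussian in $\mathcal H$. Indeed, its finite-dimensional projections converge by Lindeberg's theorem, and the second moments of the remainders are uniformly small because the support is compact. A centered Gaussian charges every ball around $0$. So for each $\delta>0$, the event $A=\{\|F_N-\epsilon Nh_N\|<\delta\sqrt N\}$ has $\liminf P'(A)>0$.

By Cauchy–Schwarz, $P(A)\ge P'(A)^2e^{-3\epsilon^2N/B^2}$. Moreover $\Psi_g(\epsilon Nh_N)\ge P(A)e^{-\delta^2N/2}$. As $\delta$ is arbitrary,
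$$-\log\Psi_g(\epsilon Nh_N)\le(3\epsilon^2/B^2+o(1))N.\tag{A.4}$$

Since $\Psi_g(0)\le1$, convexity gives, for fixed $t,\epsilon>0$ and large $N$,
$$D_g(th_N)\le\frac t{\epsilon N}D_g(\epsilon Nh_N)\le\frac{3t\epsilon}{B^2}+o(1).$$
Thus $D_g(th_N)\to0$. The vectors $th_\varphi$ form a dense subspace, because a vector orthogonal to all of them is orthogonal to the support. By (A.3), $D_g(h)\to0$ for every $h$.

*Step 2: random units.* The empirical measures of i.i.d. units converge almost surely. So (A.4) with $\epsilon=0$ gives $\mathbb E\Psi_g(0)=e^{-o(N)}$.

The ratio in the lemma is the mean of $e^{-D_g(h)}$ under the law proportional to $\Psi_g(0)\,\pi^{\otimes N}(dg)$. This law has density at most $e^{o(N)}$. By Hoeffding's inequality, the empirical measure leaves any fixed neighborhood of $\pi$ with exponentially small $\pi^{\otimes N}$-probability. It therefore converges in probability under the reweighted law as well.

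By Step 1, for each $\eta>0$ there is a neighborhood of $\pi$ on which $D_g(h)<\eta$ for all large $N$. The claim follows. $\square$

**Proof of Theorem 1.** For (a) and (b), apply Lemma A.3 in $\mathcal H=\mathbb H$ or $\mathcal H=\mathbb H_Q$, with $\pi$ the law of a unit with uniform weights. Lemma A.2 verifies the hypotheses. Without data, we obtain
$$\mathbb E_{P_N}e^{\langle f_w,h\rangle}\le e^{\|h\|^2/2},\qquad\mathbb E_{P_N}e^{\langle f_w,h\rangle}\to e^{\|h\|^2/2}.\tag{A.5}$$
Taking $h$ to be a combination of kernel sections shows that the finite-dimensional marginals converge to those of the GP prior.

In (a), $x\mapsto k_x$ is Hölder continuous into $\mathbb H$. The inequality in (A.5) and Kolmogorov's criterion then give tightness in $C(\mathbb X)$. In both cases, reweighting by the bounded, continuous, positive function $e^{-\Phi(f(X))}$ preserves convergence.

For (c), Definition 1 and Lemma A.2 give $\inf R=\inf\Phi$. A minimizing sequence must then have $Q(f_j)\to0$, and (2.3) applies.

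For the last claim, let $\mathcal H_0$ be the completion of $\mathbb B/\{Q=0\}$ under $Q^{1/2}$. Map $f$ to $F=([f],f(X)/\sigma)\in\mathcal H_0\oplus\mathbb R^n$. By collapse, the closure of the image contains $0\oplus\mathbb R^n$, so the image is dense. With $h_0=(0,y/\sigma)$ we have $R(f)=\frac12\|F-h_0\|^2$. Every $h\in\mathcal H_0$ is orthogonal to $h_0$, so Lemma A.3 gives
$$\mathbb E_{P_N}e^{\langle F,h\rangle}=e^{\|h\|^2/2}\,\frac{\mathbb Ee^{-\|F_N-h_0-h\|^2/2}}{\mathbb Ee^{-\|F_N-h_0\|^2/2}}\ \longrightarrow\ e^{\|h\|^2/2}.$$
The same limit holds without data, by Lemma A.3 in $\mathcal H_0$. By (2.3), each functional $f\mapsto\int fg_i\,d\bar\rho$ is represented by some $h\in\mathcal H_0$. $\square$

The collapse results use the *symbol* $\omega_C(\xi)=Q_C(x\mapsto e^{i\xi\cdot x})$, which is even and nonnegative.

**Lemma A.4.** *For finite $C$ and continuous $\phi\in L^2(\mathbb R^d)$,*
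$$\int Q_C(\phi(\cdot-z))\,dz=(2\pi)^d\int|\hat\phi|^2\omega_C,\qquad\int\omega_C\,S=|C|.\tag{A.6}$$
*Let $W\ge1$ be even with $\int1/W=\infty$. Put $I_j=\int_{|\xi|\le j}1/W$ and $\hat\phi_j=\mathbf 1_{|\xi|\le j}/(I_jW)$. Then $\phi_j$ is real, its translates lie in the RKHS, $\phi_j(0)=1$, and $\int|\hat\phi_j|^2W\to0$.*

*Proof.* The first identity is Plancherel's theorem for the vector-valued function $z\mapsto K_C^{-1/2}\phi(C-z)$. The second is $\operatorname{tr}(K_C^{-1}K_C)=|C|$. The function $\hat\phi_j$ is even, bounded and compactly supported, with integral $1$. Finally, $\int|\hat\phi_j|^2W=1/I_j$. $\square$

**Proof of Theorem 2.** Write $C=z+C'$ with $z=c_1$ and $C'=\{0,c_2',\dots,c_m'\}\subset[-1,1]^d$. Bound the density and extend the $z$-integral to $\mathbb R^d$. Stationarity and (A.6) give
$$Q(\phi)\lesssim\int|\hat\phi|^2\,\bar\omega,\qquad\bar\omega(\xi)=\int_{[-1,1]^{d(m-1)}}\omega_{C'}(\xi)\,dC'.\tag{A.7}$$

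*(a)* Take a weighted geometric mean of (A.1) and (A.2). For $0<\eta<1$,
$$\omega_{C'}(\xi)\lesssim\langle\xi\rangle^{2(m-1)\eta}\sum_i\prod_{j\ne i}|c_i'-c_j'|^{-2(1-\eta)}.$$
In the $i$-th term, use the differences $c_j'-c_i'$ as variables. The term is integrable because $2(1-\eta)<d$. For small $\eta$ we get $\bar\omega\lesssim\langle\xi\rangle^{1/2}$. By Hölder's inequality,
$$Q(\phi)\lesssim\|\phi\|_{L^2}^{3/2}\|\phi\|_{H^1}^{1/2}.$$

Choose a unit vector $e$ such that the numbers $e\cdot x_i$ are distinct. Put
$$\psi(t)=\frac{\tanh(t+1)-\tanh(t-1)}{2\tanh1},\qquad f_\tau(x)=\sum_{i=1}^nu_i\,\psi\Big(\frac{e\cdot(x-x_i)}\tau\Big).$$
This network has $2n$ units, and $f_\tau(X)\to u$ as $\tau\to0$. Multiply it by a fixed smooth cutoff equal to $1$ on $\mathbb X$. The product has squared $L^2$ norm $O(\tau)$ and squared $H^1$ norm $O(1/\tau)$. Hence $Q(f_\tau)=O(\sqrt\tau)$, which proves (a).

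For $d\ge3$, integrating (A.2) directly also gives $Q(f)\lesssim\|f\|^2_{L^2(\mathbb X)}$, as stated after the theorem.

*(b)* We show that $\bar\omega\lesssim W$, where $W(\xi)=\langle\xi\rangle\log(e+|\xi|)$. Put $\mu(\ell)=\min(\langle\xi\rangle,2/\ell)$. The case $m=1$ is trivial. For $m=2$, Lemma A.1 gives $\bar\omega\lesssim\int_0^2\mu^2\lesssim\langle\xi\rangle$.

Now let $m\ge3$ and $\nu\le3/2$. Then the RKHS norm is bounded by a multiple of the $H^2(\mathbb R)$ norm. Let $\ell_1,\dots,\ell_{m-1}$ be the successive gaps of $C'$. The secant slope $s_i$ of $e^{i\xi x}$ over gap $i$ satisfies $|s_i|\le\mu(\ell_i)$.

Let $g$ be the piecewise cubic Hermite interpolant whose derivative at each node is the secant slope of a shortest adjacent gap. Extend it affinely beyond the end nodes. On gap $i$, each endpoint derivative is either $s_i$ or some $s_j$ with $|i-j|=1$ and $\ell_j\le\ell_i$. Therefore
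$$\int_{\text{gap }i}|g''|^2\lesssim\sum_{|j-i|=1,\ \ell_j\le\ell_i}\frac{\mu(\ell_j)^2}{\ell_i}.$$
At the leftmost node, $|g|$ and $|g'|$ are at most $\mu(\ell_1)$. Multiplying $g$ by a fixed cutoff and using (2.1), we obtain
$$\omega_{C'}(\xi)\lesssim\mu(\ell_1)^2+\sum_{|i-j|=1}\frac{\mu(\ell_j)^2}{\ell_i}\mathbf 1_{\ell_j\le\ell_i}.$$
For each ordering of the points, the gaps are a unimodular linear change of variables. Hence
$$\bar\omega(\xi)\lesssim\int_0^2\mu(\ell)^2\big(1+\log(2/\ell)\big)\,d\ell\lesssim W(\xi).$$

Since $\int1/W=\infty$, Lemma A.4 and (A.7) give $Q(\phi_j(\cdot-x_i))\to0$. Since $1/W$ decreases in $|\xi|$, the second mean value theorem gives $|\phi_j(z)|\lesssim1/(I_j|z|)\to0$ for $z\ne0$. The functions $\sum_iu_i\phi_j(\cdot-x_i)$ establish collapse.

*(c)* Fix $3/2<t<\min(\nu,2)$. For $a<x<b$, consider the error at $x$ of linear interpolation between $a$ and $b$. The prior variance of this functional is at most a constant times
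$$\int\min(1,|\xi|(b-a))^4\,S(\xi)\,d\xi\lesssim(b-a)^{2t}.$$
Let $E(I)$ be the $L^2(I)$ distance from $f$ to the affine functions. Applying (2.1) to three of the context points and integrating out the middle one gives
$$Q(f)\gtrsim\iint_{0<a<b<1}(b-a)^{-2t}E([a,b])^2\,da\,db.$$

By symmetry it suffices to bound $f(x)$ for $x\le1/2$. Put $I_j=x+2^{-j}[1,3]$ for $j\ge3$. Restrict the integral to $a\in x+2^{-j}[\frac12,1]$ and $b\in x+2^{-j}[3,\frac72]$. This gives $E(I_j)^2\lesssim2^{-j(2t-2)}Q(f)$.

Let $p_j$ be the best affine approximation to $f$ in $L^2(I_j)$. Comparing $p_j$ and $p_{j+1}$ on $I_j\cap I_{j+1}$ yields
$$|p_j(x)-p_{j+1}(x)|\lesssim2^{-j(t-3/2)}Q(f)^{1/2}.$$
By continuity, $p_j(x)\to f(x)$. By (2.3), $|p_3(x)|\lesssim\|f\|_{L^2}\lesssim Q(f)^{1/2}$. Summing over $j$ proves stability. $\square$

Let $\Delta_h^r$ be the $r$-th forward difference with step $h$, and put
$$[f]_t^2=\iint_{x,\,x+rh\in\mathbb X}|\Delta_h^rf(x)|^2\,|h|^{-2t-d}\,dx\,dh.$$

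**Lemma A.5.** *Let $t>d/2$ and $f\in C(\mathbb X)$. Some polynomial $p$ of degree less than $r$ satisfies $\|f-p\|_\infty\lesssim[f]_t$. Consequently, suppose $f$ vanishes on a set $Z\subset\mathbb X$ such that $\|p\|_\infty\le c_Z\max_Z|p|$ for all polynomials of degree less than $r$. Then $\|f\|_\infty\lesssim(1+c_Z)[f]_t$.*

*Proof.* We use Whitney's inequality with the averaged modulus of smoothness; see [7]. For a cube $I$ of side $\ell$, it states that the best $L^2(I)$ approximation $p_I$ of degree less than $r$ satisfies
$$\|f-p_I\|^2_{L^2(I)}\lesssim\ell^{-d}\iint_{x,\,x+rh\in I}|\Delta_h^rf(x)|^2\,dx\,dh.$$
The right side is $\lesssim\ell^{2t}[f]_t^2$. For a dyadic child $I'$ of $I$, it follows that $\|p_I-p_{I'}\|_{L^\infty(I')}\lesssim\ell^{t-d/2}[f]_t$. Sum along dyadic cubes shrinking to $x$, for which $p_I(x)\to f(x)$. For the second claim, note that $\max_Z|p|\le\|f-p\|_\infty$. $\square$

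**Proof of Theorem 3.** Suppose the condition fails, and put $W=1+\mathbb E\,\omega_C$. We claim that $\int1/W=\infty$.

If $m-1\le d/2$, this holds because (A.1) gives $W\lesssim\langle\xi\rangle^d$. If $\nu\le d/2$, then $\int\sqrt S=\infty$, while (A.6) and Cauchy–Schwarz give
$$\Big(\int\sqrt S\Big)^2\le\int WS\int\frac1W\le\big(k(0,0)+m\big)\int\frac1W.$$

By Lemma A.4,
$$\int\big(Q(\phi_j(\cdot-z))+\phi_j(z)^2\big)\,dz\to0.$$
Along a subsequence, the integrand tends to $0$ outside a null set. For almost every $X$, none of the points $x_i$ and none of the differences $x_i-x_l$ with $i\ne l$ lies in that set. For such $X$, the functions $\sum_iu_i\phi_j(\cdot-x_i)$ establish collapse. Collapse forces $v(x_1)=\infty$, so the design is not stable.

Now suppose the condition holds. Put $r=\lfloor d/2\rfloor+1\le m-1$, and choose $d/2<t<t'<\min(\nu,r)$. Draw $(x,h)$ with density proportional to $|h|^{2(t'-t)-d}$ on $\{x,\,x+rh\in\mathbb X\}$, and let $C=\{x,x+h,\dots,x+rh\}$. The prior variance of $\Delta_h^rf(x)$ is
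$$\int|e^{i\xi\cdot h}-1|^{2r}S(\xi)\,d\xi\lesssim|h|^{2t'}.$$
By (2.1), $Q(f)\gtrsim[f]_t^2$. Since $\bar\rho$ has a density, $\|\cdot\|_{L^2(\bar\rho)}$ is a norm on polynomials of degree less than $r$. Lemma A.5 and (2.3) give
$$\|f\|_\infty\lesssim[f]_t+\|f\|_{L^2(\bar\rho)}\lesssim Q(f)^{1/2}.\qquad\square$$

**Proof of Proposition 1.** (a) For $f\in\mathbb H$,
$$\langle f,g\rangle=\mathbb E\langle\Pi_Cf,G\rangle\le Q(f)^{1/2}(\mathbb E\|G\|^2)^{1/2}.$$
By collapse, we can have $\langle f,g\rangle\to1$ and $Q(f)\to0$.

(b) By collapse, there are $\phi_1,\dots,\phi_n\in\mathbb H$ with $\phi_i(x_j)=\delta_{ij}$ and $\eta=\sum_iQ(\phi_i)$ arbitrarily small. Let $f_0\sim\mathsf p$ and $\zeta\sim\mathcal N(0,I_n)$ be independent. Put $V=y-f_0(X)+\epsilon\zeta$, and let $\mathsf q$ be the law of $f_0+\sum_iV_i\phi_i$. Then $\mathbb E_{\mathsf q}\Phi=n\epsilon^2/(2\sigma^2)$.

Put $Z=K_C^{-1/2}f_0(C)$ and $U=K_C^{-1/2}(\phi_i(C))_{i\le n}$, so that $\mathbb E_C\|U\|_F^2=\eta$. After whitening, $\mathsf p_C$ is standard Gaussian and $\mathsf q_C$ is the law of $Z+UV$. Its mean is $Uy$. Its covariance $\Sigma$ differs from $I$ by $O(\|U\|_F+\|U\|_F^2)$ in trace norm, because $\|\operatorname{Cov}(Z,V)\|_F^2\le\operatorname{tr}K_X$. For a unit vector $z$,
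$$(z^\top\Sigma z)^{1/2}\ge\max\big(\epsilon|U^\top z|,\ 1-\|K_X\|^{1/2}|U^\top z|\big)\ge\frac\epsilon{\epsilon+\|K_X\|^{1/2}}.$$
So every eigenvalue $s$ of $\Sigma$ satisfies $s-1-\log s\le c_\epsilon|s-1|$. The Gaussian KL formula gives $\mathbb E_C\mathrm{KL}(\mathsf q_C\|\mathsf p_C)\le c'_\epsilon(\sqrt\eta+\eta)$. Let $\eta\to0$ and then $\epsilon\to0$. $\square$

**Proof of Theorem 4.** The operator $T=\int k_x\otimes k_x\,\rho(dx)$ on $\mathbb H$ has the nonzero $\lambda_j$ as its nonzero eigenvalues. Let $e_j$ be corresponding orthonormal eigenvectors.

*Lower bound.* The operator $\bar\Pi=\mathbb E\,\Pi_C$ satisfies $0\preceq\bar\Pi\preceq I$ and $\operatorname{tr}\bar\Pi\le m$. So the numbers $\pi_j=\langle e_j,\bar\Pi e_j\rangle$ lie in $[0,1]$ and sum to at most $m$.

Put $A=(1-\epsilon)\bar\Pi+\epsilon I\succeq\bar\Pi$. Then $v(x)\ge\langle k_x,A^{-1}k_x\rangle$, and hence
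$$\int v\,d\rho\ge\sum_j\lambda_j\langle e_j,A^{-1}e_j\rangle\ge\sum_j\frac{\lambda_j}{\langle e_j,Ae_j\rangle}.$$
Letting $\epsilon\to0$, the excess variance is at least $\sum_j\lambda_j(1/\pi_j-1)$. The set $\mathcal J=\{j:\pi_j\le1/2\}$ omits at most $2m$ indices. By Cauchy–Schwarz, the excess variance is at least
$$\frac12\sum_{j\in\mathcal J}\frac{\lambda_j}{\pi_j}\ge\frac1{2m}\Big(\sum_{j\in\mathcal J}\sqrt{\lambda_j}\Big)^2\ge\Lambda(2m).$$

*Volume sampling.* For every integer $J\ge1$, there is a set $C$ with $|C|\le2J$ and
$$\int\|(I-\Pi_C)k_x\|^2\,\rho(dx)\le2\sum_{j>J}\lambda_j.\tag{A.8}$$
We recall the argument of [6, 8]. Let $E_r$ be the $r$-th elementary symmetric function of the $\lambda_j$. Then
$$\int\det K_C\,d\rho^{\otimes r}=r!\,E_r,\qquad\det K_{(C,x)}=\det K_C\,\|(I-\Pi_C)k_x\|^2.$$
Draw $r$ points with density proportional to $\det K_C$. The left side of (A.8) then has mean $(r+1)E_{r+1}/E_r$.

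Any $r+1$ distinct indices include at least $r+1-J$ above $J$. Hence $(r+1-J)E_{r+1}\le E_r\sum_{j>J}\lambda_j$, and $r=2J-1$ gives (A.8). If $T$ has smaller rank, take $r$ equal to that rank, which gives zero error.

*Upper bound.* Assume $\Lambda(m)<\infty$. For $l\ge0$, put
$$\tau_l=\sum_{j>m2^{l+1}}\lambda_j,\qquad b_l=\sum_{m2^l<j\le m2^{l+1}}\sqrt{\lambda_j}.$$
By monotonicity, the eigenvalues with $m2^{i+1}<j\le m2^{i+2}$ sum to at most $2b_i^2/(m2^i)$. So $\sqrt{\tau_l}\le\sqrt{2/m}\,\sum_{i\ge l}2^{-i/2}b_i$, and
$$\Gamma:=\sum_{l\ge1}2^{l/2}\sqrt{\tau_{l-1}}\le\frac2{(1-2^{-1/2})\sqrt m}\sum_ib_i\le7\sqrt{\Lambda(m)}.$$

Let $C_l$ satisfy (A.8) with $J=m2^{l+1}$. Set $p_0=1$ and $p_l=2^{-l/2}\sqrt{\tau_{l-1}}/\Gamma$ for $l\ge1$, with $p_l=0$ if $\Gamma=0$. The $p_l$ decrease to $0$, and $\sum_{l\ge1}2^lp_l\le1$. Draw a level $\mathsf L$ with $P(\mathsf L\ge l)=p_l$, and take $C=C_0\cup\dots\cup C_{\mathsf L}$. Then
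$$\mathbb E|C|\le\sum_{l\ge0}4m2^lp_l\le8m.$$

Let $D_l$ be the projection for $C_0\cup\dots\cup C_l$ minus the projection for $C_0\cup\dots\cup C_{l-1}$. Then $Q(f)=\sum_lp_l\|D_lf\|^2$. By (A.8), $\int\|D_lk_x\|^2d\rho\le2\tau_{l-1}$ for $l\ge1$, and $k_x=\sum_{l:p_l>0}D_lk_x$ for $\rho$-almost every $x$. For these $x$, Cauchy–Schwarz gives
$$v(x)\le\sum_{l:p_l>0}\|D_lk_x\|^2/p_l.$$
The term $l=0$ is at most $k(x,x)$. The remaining terms integrate to at most $2\Gamma^2\le100\,\Lambda(m)$. $\square$

**Lemma A.6.** *Let $\nu<\infty$ and $\beta=2\nu/d$. For uniform $\rho$, we have $\lambda_J\gtrsim J^{-1-\beta}$. Under Assumption A.2, there is $c_1>0$ such that the eigenvalues $\mu_1\ge\mu_2\ge\dots$ of $K_X$ satisfy $\mu_J\gtrsim nJ^{-1-\beta}$ for $J\le c_1n$.*

*Proof.* Divide $\mathbb X$ into cubes of side $1/L$, where $L=3\lceil J^{1/d}\rceil$. Fix a smooth $\psi$ that equals $1$ on $[0,1]^d$ and has support in $(-1,2)^d$. Consider
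$$f(x)=\sum_z\alpha_z\psi(Lx-z),\qquad z\in\{0,3,\dots,L-3\}^d.$$
These functions form a space of dimension at least $J$.

The supports are disjoint, so $\|f\|^2_{H^s}\lesssim L^{2s-d}|\alpha|^2$ for integer $s\ge0$. By interpolation this holds for all $s\ge0$, and thus $\|f\|^2_{\mathbb H}\lesssim L^{2\nu}|\alpha|^2$.

Each cube has $\rho$-mass $\gtrsim L^{-d}$. This holds for uniform $\rho$, and for the empirical measure of $X$ when $J\le c_1n$. Hence $\int f^2d\rho\gtrsim L^{-d}|\alpha|^2$, and the min-max principle gives both claims. $\square$

**Proof of Theorem 5.** The lower bound follows from Theorem 4 and Lemma A.6. For the upper bound, put $f_z(y)=f((z+y)/L)$.

Fix $(x,h)$ and coefficients $\alpha_z$. After the substitution $\eta=\xi/L$, the prior variance of $\sum_z\alpha_z\Delta_h^rf_z(x)$ is at most a constant times
$$L^{-2\nu}\int\Big|\sum_z\alpha_ze^{i\eta\cdot z}\Big|^2\min(1,|\eta||h|)^{2r}\,|\eta|^{-2\nu-d}\,d\eta.$$
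Since $2r\ge2\nu+d$, the product of the last two factors is at most $\min(|h|,|\eta|^{-1})^{2\nu+d}$. The sum of this bound over any translate of $2\pi\mathbb Z^d$ is $O(|h|^{2\nu})$, because $|h|\le\sqrt d$. By Parseval's identity, the variance is $O((|h|/L)^{2\nu}|\alpha|^2)$.

Take $\alpha_z=\Delta_h^rf_z(x)$ in (2.1) and average over $(x,h)$. This gives
$$Q(f)\gtrsim L^{2\nu}\sum_z[f_z]_t^2.$$
If $f$ vanishes on $G$, each $f_z$ vanishes on $\{0,1/r,\dots,1\}^d$, which determines polynomials of degree less than $r$. Lemma A.5 then gives $\|f\|_\infty^2\le cL^{-2\nu}Q(f)$.

For general $f\in\mathbb H$, write $f=\Pi_Gf+f^\perp$, where $f^\perp$ vanishes on $G$. Since $G\subset C$, we have $Q(f)=\|\Pi_Gf\|_{\mathbb H}^2+Q(f^\perp)$. By Cauchy–Schwarz,
$$f(x)^2\le\big(k(x,x)+cL^{-2\nu}\big)\,Q(f).\qquad\square$$

**Proof of Theorem 6.** Write $K=K_X$ and $J_*=n^{1/(1+\beta)}$. A quotient of a Hilbert seminorm is a Hilbert seminorm, so there is a matrix $P\succeq0$ with
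$$u^\top Pu=\inf\{Q(f):f\in\mathbb H,\ f(X)=u\}.$$
By strong convexity in $u$, and Lemma A.2 for networks, the fitted values converge to $\hat u=(I+\sigma^2P)^{-1}y$.

*Lower bound.* No estimator has smaller risk than the GP posterior mean. By Lemma A.6, that risk is
$$\frac1n\sum_j\frac{\sigma^2\mu_j}{\mu_j+\sigma^2}\gtrsim\frac{J_*}n,$$
which is the first term.

For $u\sim\mathcal N(0,K)$, the minimum-norm interpolant $g_u$ is a standard Gaussian vector in the range of $\Pi_X$. Hence
$$\operatorname{tr}(PK)\le\mathbb E\,Q(g_u)=\mathbb E\operatorname{tr}(\Pi_C\Pi_X)\le m.$$
In an eigenbasis of $K$, this gives $\sum_{j\le J}P_{jj}\le m/\mu_J$. The noise contributes $\sigma^2\operatorname{tr}(I+\sigma^2P)^{-2}$ to $\mathbb E|\hat u-f_0(X)|^2$. Apply Jensen's inequality twice, and then Lemma A.6. For $J\le c_1n$,
$$\operatorname{tr}(I+\sigma^2P)^{-2}\ge\sum_{j\le J}(1+\sigma^2P_{jj})^{-2}\ge J\Big(1+\frac{\sigma^2m}{J\mu_J}\Big)^{-2}\gtrsim J\Big(1+\frac{mJ^\beta}n\Big)^{-2}.$$
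For $\beta\le1/2$, take $J=\lfloor c_1n\rfloor$. For $\beta>1/2$, take $J=\lfloor\min(c_1n,(n/m)^{1/\beta})\rfloor$. Dividing by $n$ gives the second term.

*A sampling inequality.* Order the inputs so that each is farthest from its predecessors. For $0\le l\le l_1=\lceil\log_2n\rceil$, let $X_l$ consist of the first $\min(2^l,n)$ of them. By a packing argument and Assumption A.2, every point of $\mathbb X$ is within $O(2^{-l/d})$ of $X_l$. We claim that
$$\sum_if(x_i)^2\lesssim n2^{-l(1+\beta)}\|f\|_{\mathbb H}^2\qquad\text{whenever }f\text{ vanishes on }X_l.\tag{A.9}$$

This is trivial for bounded $l$. Otherwise, fix $t=\nu+d/2$ and an integer $r>t$. Divide $\mathbb X$ into cells of side $1/L$, where $L=\lfloor\delta2^{l/d}\rfloor$, and define $f_z$ as in the previous proof. For a small fixed $\delta$, the rescaled points of $X_l$ in each cell are dense enough for Lemma A.5 to apply with $c_Z=2$. Therefore
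$$\sum_z\|f_z\|_\infty^2\lesssim\sum_z[f_z]_t^2\le L^{-2\nu}[f]_t^2\lesssim L^{-2\nu}\|f\|_{\mathbb H}^2.$$
The last step is Plancherel's theorem for the minimum-norm extension of $f$. Each cell contains $O(nL^{-d})$ inputs, which proves (A.9).

*Upper bound.* Fix $J=2^{l_0}\ge J_*$ with $l_0\le l_1$. Put
$$\Gamma=\sum_{l=l_0}^{l_1}2^{l(1-2\beta)/4},\qquad p_l=\min\Big\{1,\ \frac m\Gamma\,2^{-l(2\beta+3)/4}\Big\}.$$
Choose $C$ among $\emptyset,X_{l_0},\dots,X_{l_1}$ so that $C\supseteq X_l$ with probability $p_l$. Then $\mathbb E|C|\le\sum_l2^lp_l\le m$.

Let $D_{l_0}=\Pi_{X_{l_0}}$, and let $D_l=\Pi_{X_l}-\Pi_{X_{l-1}}$ for $l>l_0$. Let $M_l$ be the Gram matrix of $(D_lk_{x_i})_{i\le n}$. Since $Q(f)=\sum_lp_l\|D_lf\|^2$ and $\sum_lD_l=\Pi_X$, we have
$$P^{-1}=\widetilde K:=\sum_lM_l/p_l\ \succeq\ \sum_lM_l=K.$$
Each $M_l$ has rank at most $2^l$. For $l>l_0$, functions in the range of $D_l$ vanish on $X_{l-1}$, so (A.9) gives $\|M_l\|\lesssim n2^{-l(1+\beta)}$. Hence
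$$\operatorname{tr}M_l\lesssim n2^{-l\beta},\qquad\|M_l\|_F\lesssim n2^{-l(\beta+1/2)}\qquad(l>l_0).\tag{A.10}$$

The bias–variance decomposition reads
$$\mathbb E|\hat u-f_0(X)|^2=\sigma^4\operatorname{tr}\big[(\widetilde K+\sigma^2I)^{-2}K\big]+\sigma^2V,\qquad V=\operatorname{tr}\big[\widetilde K^2(\widetilde K+\sigma^2I)^{-2}\big].$$
Since $\widetilde K\succeq K$, the first term is at most $\sigma^2\operatorname{tr}[(K+\sigma^2I)^{-1}K]$. This trace does not depend on the design. By Weyl's inequality and (A.10) with $J\asymp J_*$, it is $O(J_*+nJ_*^{-\beta})=O(J_*)$.

Always $V\le n$. Weyl's inequality and (A.10) also give
$$V\le J+\sigma^{-4}\Big(\sum_{l>l_0}\frac{\|M_l\|_F}{p_l}\Big)^2\lesssim J+\Big(nJ^{-\beta-1/2}+\frac{n\Gamma^2}m\Big)^2\lesssim J+\frac{n^2\Gamma^4}{m^2},$$
where the last step uses $J\ge J_*$. It remains to choose $J$.

- If $\beta<1/2$, take $J\asymp J_*$. Then $\Gamma^4\lesssim n^{1-2\beta}$, so $V\lesssim J_*+n^{3-2\beta}/m^2$.
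- If $\beta=1/2$, the same choice gives $\Gamma\lesssim\log n$, so $V\lesssim J_*+(n/m)^2\log^4n$.
- If $\beta>1/2$, then $\Gamma^4\lesssim J^{1-2\beta}$. When $(n/m)^{1/\beta}\le n$, take $J\asymp\max(J_*,(n/m)^{1/\beta})$, which gives $V\lesssim J$. Otherwise use $V\le n$.

Dividing by $n$ proves the theorem. $\square$
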